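# Eigenvector Overlaps for Non–Hermitian Random Matrices with Free Hermitian and Anti–Hermitian Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $X=H+iH'$, where the hermitian matrices $H$ and $H'$ have prescribed, uniformly bounded spectra and independent Haar unitary eigenvectors. The two limiting spectral laws are arbitrary, except that their supports contain at least two and three points respectively. For such ensembles the quaternion algorithm of Jarosz and Nowak predicts the mean overlap of left and right eigenvectors. We prove this prediction, locally uniformly in the open domain of the non–holomorphic solution. In the same domain we find the whole joint distribution of an eigenvalue and its overlap. The overlap divided by $N$ converges in total variation to an inverse gamma law, whose scale is computed by the algorithm. We also show that the diagonal entries of the resolvent converge there to a complex Student law. Neither matrix needs a Gaussian component.

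Keywords: non–hermitian random matrix models, eigenvector overlaps, free random variables.

## 1. Introduction

Non–hermitian random matrices describe open and dissipative systems, from resonances in chaotic scattering to Dirac operators at finite chemical potential. Many of these models have the form $H+iH'$. Their eigenvectors are not orthogonal, and the overlap of left and right eigenvectors measures how sensitive an eigenvalue is to perturbations.

Jarosz and Nowak [1] gave an algebraic algorithm for such models with $H$ and $H'$ free. It returns a Green's function $G$ and a function $C$. Following a heuristic rule of [2], they identify $-C/\pi$ with the mean overlap density. In this paper we prove that identification and extend it from the mean to the whole distribution. We work inside the domain of the non–holomorphic solution, for unitarily invariant $H,H'$ satisfying the assumptions of section 3.1.

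Section 2 recalls the correlator and earlier results. Section 3 states the theorem. Section 4 gives exact formulae at finite $N$ and the estimates needed to use them. Section 5 computes the mean overlap. Section 6 computes its distribution and treats four examples. Section 7 is a summary. The lemmas are proved in the appendices.

## 2. Green's Functions and Eigenvector Overlaps

Let $\lambda_a$ be a simple eigenvalue of an $N\times N$ matrix $X$. Choose unit vectors with $Xv=\lambda_av$ and $u^*X=\lambda_au^*$. The overlap and the correlator of Chalker and Mehlig [3] are

$$O_a=|v^*u|^{-2},\qquad O_N(z)=\frac1{N^2}\,\mathbb E\sum_aO_a\,\delta^{(2)}(z-\lambda_a).\tag{1}$$

The rule of [2], see also [4], reads

$$O_N(z)\longrightarrow-C(z)/\pi,\tag{2}$$

where $C$ is the product of the off–diagonal entries of the matrix–valued Green's function. In $C$ the regulator is removed after $N\to\infty$, while (1) corresponds to the opposite order of limits. So (2) does not follow from asymptotic freeness.

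The eigenvalue side of [1] can be approached by subordination [5]. The Brown measure of the free limit was found by Hall and Ho [6] for semicircular $H'$. Lehner, Nica, Szpojankowski and Zhong [7] treated free Poisson $H'$, under conditions on $H$. If both laws have two atoms, the Brown measure lives on a curve [8].

On the eigenvector side, the mean overlap is known for the Ginibre ensemble [3, 9], the elliptic ensemble [10], and at the edge and the outliers of finite rank deformations of Ginibre matrices [11]. Bourgade and Dubach [12] and Fyodorov [13] proved the inverse gamma law for the complex Ginibre ensemble. Dubach [14] proved it for the spherical and truncated unitary ensembles. The closest universality result is Osman's [15], see also [16]. It covers the bulk and the edge for matrices with independent entries or with an additive Ginibre component. It concerns bounded functions of the overlap, so it does not give the mean. To our knowledge neither (2) nor the law of the overlap has been proved for the general ensembles of [1].

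## 3. The Non–Holomorphic Solution and the Main Result

### 3.1 Notation

Let

$$X=H+iH',\qquad H=U^*DU,\qquad H'=U'^*D'U',$$

with $U,U'$ independent Haar unitaries. We assume:

* $D=\mathrm{diag}(d_i)$ and $D'=\mathrm{diag}(d_i')$ are real, deterministic and bounded uniformly in $N$.
* Their spectral laws $\mu_N,\mu_N'$ converge weakly to $\mu,\mu'$.
* The support of $\mu$ has at least two points and that of $\mu'$ at least three. The map $X\mapsto iX^*$ exchanges the two roles.

Primed objects refer to $H'$. We write $z=x+iy$, and $\operatorname{adj}$ is the adjugate matrix. From now on $c,C$ are positive constants independent of $N$, and $c_N$ is any numerical sequence with a finite positive limit.

### 3.2 The Non–Holomorphic Solution

With the Blue's functions inverted, the equations of [1] are

$$\int\frac{d\mu(\lambda)}{m-g(\lambda-x)}=1,\quad\int\frac{d\mu'(\lambda)}{m'-g'(\lambda-y)}=1,\quad m+m'=1,\quad|g|=|g'|,\tag{3}$$

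with $0<m<1$ and $g,g'$ non–real. Put

$$p=\operatorname{Re}g,\quad p'=\operatorname{Re}g',\quad G=p-ip',\quad\kappa=|g|^2-|G|^2.$$

The function $C(z)$ of [1] is $-\kappa$. Let $\mathcal D$ be the set of $z$ at which (3) has a solution with $\kappa>0$. The borderline equation of [1] is $\kappa=0$.

Let $\ell(\lambda)=|m-g(\lambda-x)|^2/m$. The real and imaginary parts of the first equation in (3), together with $\int d\mu=1$, give

$$\int\frac{\big(1,\ \lambda-x,\ (\lambda-x)^2\big)}{\ell(\lambda)}\,d\mu=(1,0,\gamma),\qquad\gamma=\frac{m(1-m)}{|g|^2}.\tag{4}$$

The same holds for $\ell'(\lambda)=|m'-g'(\lambda-y)|^2/m'$, with the same $\gamma$.

**Lemma 1.** *(i) The set $\mathcal D$ is open. On it the solution is unique up to conjugating $g$ or $g'$, the functions $G,\kappa$ are real analytic, and $\rho=\partial_{\bar z}G/\pi$ is positive. If $z_N\to z\in\mathcal D$, then (3) for $(\mu_N,\mu_N',z_N)$ has solutions converging to the solution at $z$.*

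*(ii) Let $h,h'$ be free with laws $\mu,\mu'$ under a trace $\operatorname{tr}$. For $z\in\mathcal D$,*

$$\lim_{\eta\downarrow0}\ \eta\operatorname{tr}\big(|z-h-ih'|^2+\eta^2\big)^{-1}=\sqrt\kappa .$$

*On $\mathcal D$ the Brown measure of $h+ih'$ has density $\rho$.*

**Lemma 2.** *Let $K\subset\mathcal D$ be compact and $N$ large. Almost surely all eigenvalues of $X$ in $K$ are simple. Any given point of $K$ is almost surely not an eigenvalue.*

The proofs are in appendices A and B.

### 3.3 The Main Result

Let $P_N=N^{-1}\mathbb E\sum_a\delta_{(\lambda_a,\,O_a/N)}$, summed over simple eigenvalues. On $\mathcal D$ define

$$\theta(z)=\frac{\kappa(z)}{\partial_{\bar z}G(z)},\qquad P(z,dt)=\rho(z)\,\frac{\theta^2}{t^3}\,e^{-\theta/t}\,dt\quad(t>0).\tag{5}$$

**Theorem.** *Under the assumptions of section 3.1, let $K\subset\mathcal D$ be compact. For large $N$ we have $P_N=d^2z\,P_N(z,dt)$ over $K$, and the following hold as $N\to\infty$.*

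*(a)* $\displaystyle\operatorname*{ess\,sup}_{z\in K}\int t\,\big|P_N(z,dt)-P(z,dt)\big|\to0$. *In particular $O_N\to\kappa/\pi$ in $L^\infty(K)$, which is (2).*

*(b)* $\displaystyle\int_Kd^2z\int\big|P_N(z,dt)-P(z,dt)\big|\to0$.

*(c) For each $z\in\mathcal D$, the entry $[(z-X)^{-1}]_{11}$ converges in law to the distribution with density $\kappa\,\pi^{-1}(\kappa+|w-G|^2)^{-2}$, $w\in\mathbb C$.*

Thus $O_a/N$ is asymptotically $\theta(\lambda_a)$ divided by a Gamma(2) variable. Part (c) proves Conjecture 5.1 of Bousseyroux, Bouchaud and Potters [17] for these ensembles and for $z\in\mathcal D$.

The spectra may also be random, provided they are independent of $U,U'$ and satisfy the assumptions almost surely. The theorem then holds conditionally on them. By bounded convergence, the total variation convergence in (b) and the limit in (c) also hold unconditionally.

The proof has four steps.

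1. We count eigenvalues together with one or both eigenvectors. Such Kac–Rice formulae were proposed for non–hermitian matrices by Fyodorov [18]. The one–vector formula is the partial Schur decomposition used in [13, 15].
2. We represent the eigenvectors by tilted Gaussian vectors, a device used in [19, 15]. By (4), the equations of [1] say that the tilts $\ell,\ell'$ make the eigenvector equation typical.
3. We bound the Jacobians with Zirnbauer's colour–flavour transformation [20]; see [21] for related formulae for moments of determinants. The bound forces the averaged Jacobians to be asymptotically constant.
4. We determine these constants by normalization.

Up to the end of section 6.1 we assume that $D$ and $D'$ have simple spectra, and we fix a sequence $z_N\to z\in\mathcal D$. The symbols $m,g,\dots$ denote the finite $N$ solution of Lemma 1, or its limit in limiting formulae. All statements are covariant under $X\mapsto(X-z_N)/\sqrt\gamma$. We may therefore take

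$$z_N=0,\quad\gamma=1,\quad|g|^2=mm',\quad\ell=m-2p\lambda+m'\lambda^2,\quad\ell'=m'-2p'\lambda+m\lambda^2.$$

We put $\Pi=\det\ell(D)$ and $\Pi'=\det\ell'(D')$.

## 4. Formulae and Estimates at Finite $N$

### 4.1 A Hermitian Matrix Acting on One or Two Vectors

Let $k\in\{1,2\}$. Let $\xi\in\mathbb C^{N\times k}$ have density proportional to $\exp(-N\operatorname{Tr}\xi^*\ell(D)\xi)$. Put

$$S=(S_0,S_1,S_2),\qquad S_j=\xi^*D^j\xi,\qquad\hat S=\sqrt N\,(S-\mathbb ES).$$

By (4), $\mathbb ES=(1_k,0,1_k)$. Let $\mathsf n$ be the density of $\hat S$. Appendix C shows that $\mathsf n\,\mathbb E[f(\xi)\mid S]$ has a continuous version for every continuous $f$. We always use that version.

By the central limit theorem $\hat S$ has a Gaussian limit law $\mathcal N$. For $k=2$, the vector $((\hat S_j)_{12})_{j=0,1,2}$ is independent of the diagonal entries under $\mathcal N$. It is circular Gaussian with covariance

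$$\Sigma_{jl}=\int\lambda^{j+l}\,\ell^{-2}\,d\mu,\qquad0\le j,l\le2 .$$

The matrix $\Sigma'$ and the upper left $2\times2$ block of $\Sigma$ are invertible.

**Lemma 3.** *(i) $\int\mathsf n\,d\hat S_2\le C$ and $\mathsf n'\le C$.*

*(ii) $\mathsf n'$ converges uniformly to the density of $\mathcal N'$. If $(\hat S_0,\hat S_1)$ converges, the measure $\mathsf n\,d\hat S_2$ converges weakly to the corresponding slice of $\mathcal N$, that is, to the density of $(\hat S_0,\hat S_1)$ times the conditional law of $\hat S_2$.*

*(iii) For functions $\Xi$ with $|\Xi|\le1$ and Lipschitz constant at most 1,*

$$\int\mathsf n\,\mathbb E\big[|\Xi(\xi)-\mathbb E\Xi(\xi)|\bigm|S\big]\,d\hat S_2\to0,\qquad\mathsf n'\,\mathbb E\big[|\Xi(\xi')-\mathbb E\Xi(\xi')|\bigm|S'\big]\to0,$$

*uniformly in $\Xi$ and in the remaining arguments.*

Fix $W\in\mathbb C^{N\times k}$ of full rank. We describe $Y=HW$ by $W^*Y$ and by its component $\mathbf y$ orthogonal to $W$. Put

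$$S=(W^*W,\ W^*Y,\ Y^*Y),\qquad R=\mathbf y^*\mathbf y=S_2-S_1S_0^{-1}S_1 .$$

The Gram map sends Lebesgue measure on $\mathbb C^{n\times k}$ to $\Omega_n(\det S_0)^{n-k}dS_0$, where

$$\Omega_n=\pi^{kn-k(k-1)/2}\Big/\prod_{j=0}^{k-1}\Gamma(n-j).$$

The matrix $UW$ is uniform given its Gram matrix, and so is $\mathbf y$. Hence $(W^*Y,\mathbf y)$ has density

$$\frac{(\pi/N)^{kN}\,N^{3k^2/2}\,\Pi^{-k}\,e^{N\ell(S)}\,\mathsf n(\hat S)}{\Omega_N\,\Omega_{N-k}\,(\det S_0)^{N-k}(\det R)^{N-2k}}.\tag{6}$$

Here $\ell(S)=\sum_j\ell_j\operatorname{Tr}S_j$ for $\ell=\sum_j\ell_j\lambda^j$.

Given $HW=Y$, the matrix $UW$ has the law of $\xi$ given $S$. Given also $UW=\xi$, the matrix $U$ is Haar subject to $U(W,Y)=(\xi,D\xi)$. We write $\mathbb E[\delta(HW-Y)\,\cdot\,]$ for (6) times this conditional expectation. It is weakly continuous in $Y$ where $\det R>0$.

Now let $k=1$, and let $W=v$ be a unit vector. Put $\alpha=v^*Hv$ and $r=|Hv-\alpha v|^2=e^{\tau/\sqrt N}$. By (6) and Stirling's formula, the density of $(\alpha,r)$ is

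$$c_N\,N\,\Pi^{-1}e^{N(\ell(S)-1)}\,\mathsf n(\hat S)=:N\,\Pi^{-1}e^{-2Np\alpha}\,r^{Nm'}\varphi(\alpha,\tau).\tag{7}$$

Define $\varphi'$ in the same way, with $\Pi',p',m$ in place of $\Pi,p,m'$. For $\alpha=O(1/N)$ and bounded $\tau$,

$$\varphi=(c_N+o(1))\,e^{m'\tau^2/2}\,\mathsf n(\hat S),\qquad\hat S=(0,\ o(1),\ \tau+o(1)),\qquad d\hat S_2=r\,d\tau.\tag{8}$$

**Lemma 4.** *Let $\psi(\tau)=\min(\tau^2,\sqrt N|\tau|)$. There is $\alpha_0>0$ such that, for $|\alpha|\le\alpha_0$,*

$$\int\varphi(\alpha,\tau)e^{c\psi(\tau)}d\tau\le Ce^{CN\alpha^2},\qquad\sup_\tau\varphi'(\alpha,\tau)e^{c\psi(\tau)}\le Ce^{CN\alpha^2}.$$

Lemmas 3 and 4 are proved in appendix C.

### 4.2 Conditional Moments of Minors

**Lemma 5.** *Fix $d$ and $k\in\{1,2\}$. For $N\times d$ isometries $E,F,E',F'$ and unit vectors $u,v$, let*

$$Q_k=N^{-k^2/2}(\Pi\Pi')^{-k}\ \mathbb E\big[\,|v^*\operatorname{adj}(X)u|^{2k}\bigm|UE=F,\ U'E'=F'\big].$$

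*Then $Q_k\le C$, and $Q_k$ is $C$–Lipschitz in all six arguments.*

The proof is in appendix D. Note that $Q_k$ does not change when $E,E',u,v$ are rotated together.

We use the lemma in the following way. Suppose that $Q_k=\Xi(\xi,\xi')+o(1)$, where $\Xi$ is bounded and Lipschitz uniformly in $N$. Apply Lemma 3(iii) first to $\xi'$ at fixed $\xi$, and then to $\xi$. With Lemma 3(i), this shows that

$$Q_k\ \text{may be replaced by the number}\ \mathbb E\Xi\ \text{in integrals against}\ \mathsf n\,\mathsf n'\,d\hat S_2,\tag{9}$$

with an error $o(1)$. This holds even when $S'$ depends on $S$.

### 4.3 Counting Eigenvalues with Their Eigenvectors

Give the unit eigenvectors $v,u$ independent uniform phases. Let $f\ge0$ depend on the eigenvalue $z$ and on the Gram matrix of $v,u,(H-x)v,(H-x)u$. We look for measures $\mathcal O_z$ with

$$N^{-2}\,\mathbb E\sum_aO_af=\int d^2z\ \mathcal O_z[f].$$

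The mass of $\mathcal O_z$ is $O_N(z)$. Its image under $t=1/(N|v^*u|^2)$ is $t\,P_N(z,dt)$.

We give two formulae at $z=0$. For other $z$, replace $X$ by $X-z$. The first, for any fixed unit $v$, is

$$\mathcal O_0[f]=\frac{\pi^{N-1}}{N^2\,\Gamma(N)}\ \mathbb E\big[\delta(Xv)\,|v^*\operatorname{adj}X|^2f\big].\tag{10}$$

Here $\delta(Xv)$ stands for the convolution of the kernels of $Hv$ and $iH'v$.

For the second, let $W=(v,u)$, $\zeta_j=v^*H^ju$ and $\mathrm I=\mathrm{diag}(i,-i)$. The equations $Xv=X^*u=0$ say that $H'W=HW\mathrm I$. They force the diagonal of $W^*HW$ to vanish. So $Y=HW$ is determined by $\zeta_1$ and $\mathbf y$, and

$$\mathcal O_0[f]=\frac{N-1}{N^2}\Big(\frac{\pi^{N-1}}{\Gamma(N)}\Big)^2\int d^2\zeta_0\,d^2\zeta_1\,d\mathbf y\ \mathsf c(\zeta_0)\,(1-|\zeta_0|^2)^{N-2}$$
$$\times\ \mathbb E\big[\delta(HW-Y)\,\delta(H'W-Y\mathrm I)\,|v^*\operatorname{adj}(X)u|^4f\big].\tag{11}$$

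The function $\mathsf c$ is positive, continuous on the open unit disc and independent of $N$.

*For almost every pair of spectra, (10) and (11) hold at almost every $z$.* We call such spectra good.

To prove this, first let the two spectra be independent, with continuous densities compactly supported among the simple spectra. Then $H$ and $H'$ have continuous densities.

Write $X=z+M$ with $Mv=0$. Since $dX\,v=dz\,v-M\,dv$, the Jacobian in the variables $(z,[v],M)$ is $|v^*\operatorname{adj}(M)v|^2$. As $\operatorname{adj}M$ is a multiple of $vu^*$, the overlap times this Jacobian is $|v^*\operatorname{adj}M|^2$. Projective space has volume $\pi^{N-1}/\Gamma(N)$. This gives (10).

Now impose also $u^*M=0$. In the variables $(z,[v],[u],M)$ the Jacobian matrix is block triangular. Its blocks are $u^*v$, the map $M:v^\perp\to u^\perp$, and the adjoint of that map. So the Jacobian is $|u^*v|^2|v^*\operatorname{adj}(M)u|^4$. For uniform $u,v$, the density of $\zeta_0$ is $\frac{N-1}\pi(1-|\zeta_0|^2)^{N-2}$.

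Split $M$ into blocks along the span of $W$. The two off–diagonal blocks have total squared norm $4\|\mathbf y\|^2/(1-|\zeta_0|^2)$. They contribute the volume element $[4/(1-|\zeta_0|^2)]^{2(N-2)}d\mathbf y$. For each of $H,H'$, passing from the Hilbert–Schmidt volume of the off–diagonal blocks to $d\mathbf y$ contributes a factor $[(1-|\zeta_0|^2)/4]^{N-2}$. These three factors cancel. The $2\times2$ blocks contribute a function of $\zeta_0$ alone. This gives (11).

The kernels in this computation are the mixtures of the kernels of section 4.1, because both are continuous versions of the same disintegration. The densities of the spectra were arbitrary, and countably many test functions determine the measures. The claim follows.

## 5. The Correlator between Left and Right Eigenvectors

### 5.1 A Normalization Identity

Let $v,e$ be unit vectors, $\chi=\sqrt N\,v^*e$ and $s\ge0$. Define

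$$\Psi(s,\chi)=\frac{\pi^N}{N\,\Gamma(N)}\ \mathbb E\Big[\delta\big(Xv-\sqrt{s/N}\,e\big)\,|v^*\operatorname{adj}(X)e|^2\Big].$$

For uniform $e$, the variable $\chi$ has density $b_N(\chi)=\frac{N-1}{\pi N}(1-|\chi|^2/N)_+^{N-2}$. So (10) gives

$$\mathcal O_0[1]=\frac1\pi\int\Psi(0,\chi)\,b_N(\chi)\,d^2\chi.\tag{12}$$

The product $\Psi b_N$ is also a probability density. To see this, take $e$ uniform and independent of $X$, and set

$$v=\frac{X^{-1}e}{|X^{-1}e|},\qquad s=\frac N{|X^{-1}e|^2},\qquad\text{so that}\quad e^*X^{-1}e=\frac{\bar\chi}{\sqrt s}.\tag{13}$$

Given $X$, the vector $v$ has density $|\det X|^2|Xv|^{-2N}$ with respect to the uniform law. By unitary invariance we may fix $v$. Use $\det X=v^*\operatorname{adj}(X)Xv$ and polar coordinates for $Xv$. This shows that $(s,\chi)$ has density $\Psi b_N$.

Moreover

$$s/N\to0\quad\text{in probability}.\tag{14}$$

Indeed, $N/s\ge e^*(XX^*+\eta^2)^{-1}e$ for every $\eta>0$. By asymptotic freeness [22], the right side converges in probability to the trace in Lemma 1(ii). That trace diverges as $\eta\downarrow0$.

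### 5.2 The Large $N$ Limit

Write $\sqrt{s/N}\,e=(\alpha+i\alpha')v+w\hat e$, where $\hat e$ is the direction of the part of $e$ orthogonal to $v$. Then

$$N(\alpha+i\alpha')=\sqrt s\,\chi,\qquad Nw^2=s\,(1-|\chi|^2/N).$$

The constraint in $\Psi$ says that $Hv=\alpha v+\mathbf y$, $H'v=\alpha'v+\mathbf y'$ and $\mathbf y+i\mathbf y'=w\hat e$.

Given $r=|\mathbf y|^2$, the coordinate $\beta=\operatorname{Re}\hat e^*\mathbf y$ has density $c_N\sqrt{N/r}\,(1-\beta^2/r)^{N-5/2}$. The number $r'=|\mathbf y'|^2=e^{\tau'/\sqrt N}$ satisfies $r'-(w-\beta)^2=r-\beta^2$. Inserting (6) and (7), we get

$$\Psi=c_Ne^{-2\sqrt s\operatorname{Re}(G\chi)}\iint\sqrt r\,r'^2\Big(1-\frac{\beta^2}r\Big)^{Nm-5/2}\Big(1-\frac{(w-\beta)^2}{r'}\Big)^{Nm'}\varphi(\alpha,\tau)\,\varphi'(\alpha',\tau')\,\bar Q_1\,\sqrt N\,d\beta\,d\tau.\tag{15}$$

Here $\bar Q_1\le C$ is $Q_1$ averaged over $\xi,\xi'$ and the remaining components of $\mathbf y$.

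**An upper bound.** Fix a small $\delta>0$, and then a much smaller $\epsilon>0$. Let $s\le\epsilon N$. The product of the two powers in (15) is at most

$$\exp\Big(-(1-o(1))\,N\,\frac{|g|^2w^2+(\beta-m'w)^2}{\max(r,r')}\Big).$$

We have $r,r'\le C$ and

$$\frac1{\max(r,r')}\ge1-2\delta-\frac{\psi(\tau)+\psi(\tau')}{N\delta}.$$

Since $w^2\le\epsilon$, the product is at most

$$\exp\Big(-(1-3\delta)N|g|^2w^2-cN(\beta-m'w)^2+\frac\epsilon\delta\big(\psi(\tau)+\psi(\tau')\big)\Big).\tag{16}$$

Lemma 4 absorbs the last term. Also $N(\alpha^2+\alpha'^2)\le\epsilon|\chi|^2$ and $Nw^2\ge s-\epsilon|\chi|^2$. Hence, for $0\le s\le\epsilon N$,

$$\Psi b_N\le C\exp\Big(-(1-3\delta)\big(|g|^2s+|\chi|^2\big)+2|G|\sqrt s\,|\chi|\Big)\le Ce^{-c(s+|\chi|^2)}.\tag{17}$$

The last step uses $|G|<|g|$, that is, $\kappa>0$.

**The pointwise limit.** Fix $s$ and $\chi$. By (16) and Lemma 4 we may restrict (15) to bounded $\tau$ and $\sqrt N\beta$, with an arbitrarily small error. In this range $\tau'=\tau+o(1)$.

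The frames that enter $Q_1$ are

$$E=(v,\ \mathbf y/\sqrt r),\qquad E'=(v,\ -i\mathbf y'/\sqrt{r'})=E+o(1),$$
$$F=(\xi,D\xi)+o(1),\qquad F'=(\xi',-iD'\xi')+o(1).$$

Also $E^*e\to0$ in probability, because the remaining components of $\mathbf y$ are uniform on a sphere.

Consider $Q_1$ in the configuration $E'=E$, $e\perp E$. Extend it to a bounded Lipschitz function of arbitrary matrices $F,F'$. By Lemma 5, the actual $Q_1$ equals $\Xi(\xi,\xi')+o(1)$, with $\Xi$ independent of $s,\chi,\tau,\beta$. So (9) applies.

By (8) and Lemma 3(ii), the $\tau$ integral has a limit independent of $s$ and $\chi$. The $\beta$ integral becomes Gaussian. Therefore

$$\Psi(s,\chi)=A_N\,e^{-|g|^2s-2\sqrt s\operatorname{Re}(G\chi)}+o(1),$$

where $A_N$ is bounded and independent of $s$ and $\chi$. Equivalently,

$$\Psi b_N=\frac{A_N}\pi\,e^{-\kappa s-|\chi+\sqrt s\,\bar G|^2}+o(1).\tag{18}$$

**Normalization.** By (14), the integral of $\Psi b_N$ over $s\le\epsilon N$ tends to 1. By (17), (18) and dominated convergence, $A_N\to\kappa$. Now put $s=0$ and use (12) and (17):

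$$\mathcal O_0[1]\to\kappa/\pi.\tag{19}$$

By (13) and (18), $-e^*X^{-1}e$ converges in law to $G+\chi_0/\sqrt s$. Here $\chi_0$ is standard complex Gaussian and $s$ is an independent exponential variable of rate $\kappa$. This is the law in part (c).

The function $|\chi|/\sqrt s$ is integrable against (17). On the event $s>\epsilon N$ it is at most $\epsilon^{-1/2}$. So the means converge too:

$$\mathbb E\,N^{-1}\operatorname{Tr}(z_N-X)^{-1}\to G(z).\tag{20}$$

## 6. The Distribution of the Overlap

### 6.1 The Gaussian Limit

Let the spectra be good, and let $z_N$ be a point at which (10) and (11) hold. Put

$$\hat\zeta=\sqrt N\,(\zeta_0,\zeta_1,\zeta_2)^T,\qquad r_1=|Hv|^2,\qquad r_2=|Hu|^2,\qquad\hat r_j=\sqrt N\,(r_j-1).$$

**Tightness.** Under $\mathcal O_0$ the variable $\hat r_1$ is tight, by (15) at $s=0$ and Lemma 4. The same argument for $X^*$ applies to $\hat r_2$. Since $v^*\operatorname{adj}X$ is a multiple of $u^*$, formula (10) gives

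$$\mathcal O_0\big[|\hat\zeta_j|^2\big]=\frac{\pi^{N-1}}{N\,\Gamma(N)}\,\mathbb E\big[\delta(Xv)\,|v^*\operatorname{adj}(X)H^jv|^2\big].$$

Conditioning further on $H^2v$ fixes $U$ on one more vector, so Lemma 5 still applies. The right side is thus at most a constant times (15) with $s=0$ and $\bar Q_1=1$. It is bounded, so $\hat\zeta$ is tight.

**The local shape.** In (11),

$$S=\left(\begin{pmatrix}1&\zeta_0\\\bar\zeta_0&1\end{pmatrix},\begin{pmatrix}0&\zeta_1\\\bar\zeta_1&0\end{pmatrix},\begin{pmatrix}r_1&\zeta_2\\\bar\zeta_2&r_2\end{pmatrix}\right).$$

The triple $S'$ is the same with $\zeta$ replaced by $J^*\zeta$, where $J=\mathrm{diag}(1,i,-1)$. Thus $\ell(S)+\ell'(S')=2+r_1+r_2$. Insert (6) twice and integrate over $\mathbf y$ at fixed $R$:

$$\mathcal O_0[f]=c_N\int\frac{\mathsf c(\zeta_0)\,e^{N(r_1+r_2-2)}}{(\det S_0)^{N-2}(\det R)^{N-4}}\ \mathsf n(\hat S)\,\mathsf n'(\hat S')\,\bar Q_2\,f\ d\hat\zeta\,d\hat r_1\,d\hat r_2.\tag{21}$$

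To check the prefactor, note that Stirling's formula gives

$$\frac{N-1}{N^2}\Big(\frac{\pi^{N-1}}{\Gamma(N)}\Big)^2\frac{(\pi e/N)^{4N}}{\Omega_N^2\,\Omega_{N-2}}=c_NN^{-10}.$$

The other factors are $N^{12}$ from (6), $N^2$ from the definition of $Q_2$, and $N^{-4}$ from rescaling eight real variables.

The product $\det S_0\det R$ is the Gram determinant of $v,Hv,u,Hu$. For bounded $\hat\zeta,\hat r_j$ it equals

$$r_1r_2\big(1-N^{-1}\hat\zeta^*\Delta\hat\zeta+O(N^{-3/2})\big),\qquad\Delta=\mathrm{diag}(1,2,1).$$

So the fraction in (21) tends locally uniformly to $\mathsf c(0)\exp\big(\hat\zeta^*\Delta\hat\zeta+(\hat r_1^2+\hat r_2^2)/2\big)$.

In the same range the columns of $(W,Y)$ are orthonormal up to $o(1)$. The frames in $Q_2$ are

$$E=E'=(W,Y)+o(1),\quad F=(\xi,D\xi)+o(1),\quad F'=(\xi',D'\xi'\mathrm I^{-1})+o(1).$$

As in section 5.2, (9) replaces $\bar Q_2$ by a bounded sequence of numbers. Pass to a subsequence along which these converge.

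By Lemma 3(ii), the measure (21) converges vaguely to a product measure. One factor is a measure in $(\hat r_1,\hat r_2)$. The other is the circular Gaussian law of covariance $\Sigma$, weighted by

$$\exp(-\hat\zeta^*T\hat\zeta),\qquad T=J\Sigma'^{-1}J^*-\Delta .$$

By tightness and (19), the convergence is weak and the limit has mass $\kappa/\pi$. Since this mass is finite and non–zero, $1+\Sigma^{1/2}T\Sigma^{1/2}$ is positive definite. The normalized limit law of $\hat\zeta$ is therefore circular Gaussian, with covariance

$$\mathcal C=\Sigma^{1/2}\big(1+\Sigma^{1/2}T\Sigma^{1/2}\big)^{-1}\Sigma^{1/2},\qquad\mathcal C\,(1+T\Sigma)=\Sigma .$$

**Lemma 6.** *There is $\phi\in\mathbb C^3$ with $(1+T\Sigma)\phi=(1,0,0)^T$ and $(\Sigma\phi)_0=1/\theta$.*

The proof, in appendix A, differentiates (3). The lemma gives $\mathcal C_{00}=1/\theta$, whatever the subsequence.

Lemma 3 applies equally at fixed $\hat\zeta_0$. So, with any compactly supported continuous cutoff in the other variables, the density of $\hat\zeta_0$ converges pointwise. Hence the lower limit of the full density is at least the limiting density. The total masses converge, so the densities converge in $L^1$. In terms of $t=|\hat\zeta_0|^{-2}$,

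$$t\,P_N(z_N,dt)\to\frac\kappa\pi\,\frac\theta{t^2}\,e^{-\theta/t}\,dt=t\,P(z,dt)\quad\text{in total variation}.\tag{22}$$

### 6.2 Proof of the Theorem

Now let $D,D'$ be arbitrary, and undo the normalization. Choose a bounded open set $V$ with $K\subset V\subset\bar V\subset\mathcal D$.

Let $\varepsilon_N$ be the supremum of the error in (a) on $\bar V$, over all good spectra within distance $1/N$ of $(D,D')$. Since (22) holds along every admissible sequence of spectra and points, $\varepsilon_N\to0$. For these spectra and $f\in C_c(V\times(0,\infty))$,

$$\Big|\int tf\,dP_N-\int tf\,P(z,dt)\,d^2z\Big|\le\varepsilon_N\int\sup_t|f(z,t)|\,d^2z .$$

Let the good spectra tend to $(D,D')$ at fixed $N$. By Lemma 2, the eigenvalues in $V$ and their overlaps converge almost surely. So the inequality holds for $(D,D')$ as well. It implies that $P_N$ is absolutely continuous in $z$ over $V$, and it implies (a).

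The limit (20) is likewise uniform in $z\in\bar V$ and over nearby simple spectra. Integrate it against $\partial_{\bar z}f$ and pass to $(D,D')$. We get

$$\int f(z)\,dP_N\to\int f\rho\,d^2z\qquad\big(f\in C_c^\infty(V)\big).$$

Take $f\ge1_K$. By (a), $P_N$ converges in total variation on $V\times[\delta,\infty)$ for every $\delta>0$. By subtraction, $\int_{t<\delta}f\,dP_N$ converges to the corresponding integral of $P$. That integral vanishes as $\delta\to0$. This proves (b).

Part (c) was proved in section 5.2 for simple spectra. It extends to $(D,D')$ by the same approximation, since $z-X$ is almost surely invertible. ∎

### 6.3 Examples

To apply the theorem, one solves (3) and differentiates $G$ once. In the first three examples the solution of (3) is taken from [1]. Random spectra are understood as in section 3.3.

• **The Girko–Ginibre Model.** For semicircular laws of variances $r,r'$ we have $G=\frac12(x/r-iy/r')$ and $|g|^2=1/(r+r')$. Inside the ellipse,

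$$\theta=\frac{rr'}{r+r'}\Big(\frac4{r+r'}-\frac{x^2}{r^2}-\frac{y^2}{r'^2}\Big).$$

For $r=r'=\frac12$ this is $1-|z|^2$, in agreement with [12, 13].

• **Chaotic Resonance Scattering.** Let $\mu$ be the standard semicircle. Let $\mu'$ be the Wishart law with Blue's function $1/s-cr/(1+cs)$. Put $w=\frac c{cy-1}-\frac ry-\frac1c$. Then $G=\frac12(x-iw)$ and $|g|^2=1/(1-cy)$. Where $cy<0$ and $\kappa>0$,

$$\theta=\frac{4/(1-cy)-x^2-w^2}{1+r/y^2-c^2/(1-cy)^2}.$$

• **The Complex Pastur Model.** Let $\mu=\frac12(\delta_a+\delta_{-a})$, and let $\mu'$ be the standard semicircle. Put $w=2x+x/(x^2-a^2)$. Then $G=-\frac12(w+iy)$ and $|g|^2=1+x^2-a^2$. Where $|x|<a$ and $\kappa>0$,

$$\theta=\frac{4(1+x^2-a^2)-w^2-y^2}{(x^2+a^2)/(x^2-a^2)^2-1}.$$

• **Two Arcsine Laws.** Let $\mu=\mu'$ be the arcsine law on $[-1,1]$, so that neither part is Gaussian. The first equation in (3) gives $(m+gx)^2-g^2=1$. Hence

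$$G=\frac{mx}{1-x^2}-\frac{im'y}{1-y^2},\qquad|g|^2=\frac{1-m^2}{1-x^2}=\frac{1-m'^2}{1-y^2}.$$

At the origin $m=\frac12$, $\kappa=\frac34$ and $\theta=\frac32$.

## 7. Summary

Under the assumptions of section 3.1, the equations of Jarosz and Nowak determine the joint law of an eigenvalue in $\mathcal D$ and its overlap. Their correlator is the first moment of the inverse gamma law (5). The same two functions $G$ and $\kappa$ give the centre and the scale of the law of a diagonal resolvent entry.

The results concern ensemble averages on compact subsets of $\mathcal D$. We have not treated the borderline, the complement of $\mathcal D$, off–diagonal overlaps, or the orthogonal and symplectic classes.

## Appendix A. Properties of the Non–Holomorphic Solution

### A.1 Proof of Lemma 1

Shift so that $x=y=0$ at the given solution. Put $s_j=\int\lambda^j\ell^{-2}d\mu$. The relation $\int\lambda\,\ell^{-1}d\mu=0$ reads $m^2s_1-2mps_2+|g|^2s_3=0$. It gives

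$$\partial_g\int\frac{d\mu}{m-g\lambda}=\frac{(g-\bar g)(ms_2-\bar gs_3)}{m^2},\qquad|ms_2-\bar gs_3|^2=m^2(s_2^2-s_1s_3).$$

Both are non–zero, since $s_2>0$ and $g$ is not real. So the first equation of (3) alone defines an analytic function $g(x,m)$. That equation contains $x$ and $m$ only through $m+gx$. Hence $dg=q\,(dx+dm/g)$ for some $q\in\mathbb C$. With $q_j=\operatorname{Re}(q/g^j)$,

$$dp=q_0\,dx+q_1\,dm,\qquad d\log|g|=q_1\,dx+q_2\,dm,\qquad q_0-2pq_1+|g|^2q_2=0.\tag{23}$$

Identify $\ell$ with its vector of coefficients. Differentiating (4) in $m$ gives $\Sigma\,\partial_m\ell=-(0,0,\partial_m\gamma)^T$, and $\partial_m\ell_0=1$. Multiplying by $\operatorname{adj}\Sigma$, we find $\det\Sigma=(s_2^2-s_1s_3)\,\partial_m\gamma$. Thus

$$\partial_m\log\gamma=\frac1m-\frac1{1-m}-2q_2\ge0.\tag{24}$$

The primed inequality is strict, because $\det\Sigma'>0$. Put

$$\mathsf a=q_0+q_0',\qquad\mathsf b=q_1+iq_1',\qquad\mathsf d=q_2+q_2'.$$

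Adding the two inequalities gives $\mathsf d<0$. By (23),

$$\mathsf a=2\operatorname{Re}(G\mathsf b)-|g|^2\mathsf d.\tag{25}$$

For $m'=1-m$ we have $d\log|g/g'|=q_1\,dx-q_1'\,dy+\mathsf d\,dm$. So the system (3) is non–degenerate. The implicit function theorem gives openness and analyticity. It also gives the finite $N$ solutions, since the integrals in (3) converge with all derivatives near the solution. Eliminating $dm$ from (23),

$$2\,\partial_{\bar z}G=\mathsf a-\frac{|\mathsf b|^2}{\mathsf d}=\kappa|\mathsf d|+\frac{|\mathsf b-\bar G\mathsf d|^2}{|\mathsf d|}>0.\tag{26}$$

For (ii) and uniqueness we use [23, Theorem 2.2]. Let $\mathbf h,\mathbf h'$ be self–adjoint and free over $M_2(\mathbb C)$, with matrix Cauchy transforms $\mathcal G_{\mathbf h},\mathcal G_{\mathbf h'}$, and let $\operatorname{Im}b>0$. Then exactly one pair $\omega,\omega'$ with positive definite imaginary parts satisfies

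$$\mathcal G_{\mathbf h}(\omega)=\mathcal G_{\mathbf h'}(\omega')=(\omega+\omega'-b)^{-1},$$

and the common value is $\mathcal G_{\mathbf h+\mathbf h'}(b)$.

We take $\mathbf h=\sigma\otimes h$ and $\mathbf h'=\sigma'\otimes h'$, where

$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma'=\begin{pmatrix}0&i\\-i&0\end{pmatrix}.$$

For small $l>0$, deform (3) as follows. Replace $x,y$ by $\tilde x=x-lp$ and $\tilde y=y-lp'$, and require $m+m'=1+l|g|^2$. By non–degeneracy the solution persists. Put

$$\mathcal G=p\sigma+p'\sigma'-i\sqrt\kappa,\qquad\omega=\tilde x\sigma+m\,\mathcal G^{-1},\qquad\omega'=\tilde y\sigma'+m'\mathcal G^{-1}.$$

Since $\mathcal G^{-1}=\mathcal G^*/|g|^2$, both $\omega$ and $\omega'$ have positive imaginary parts. The matrix $\mathcal G\sigma$ has eigenvalues $g,\bar g$. So (3) gives

$$\mathcal G_{\mathbf h}(\omega)=\int\big(m-(\lambda-\tilde x)\mathcal G\sigma\big)^{-1}d\mu\ \mathcal G=\mathcal G,$$

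and likewise $\mathcal G_{\mathbf h'}(\omega')=\mathcal G$. Finally,

$$\omega+\omega'-\mathcal G^{-1}=x\sigma+y\sigma'+i\eta,\qquad\eta=l\sqrt\kappa .$$

Hence $\mathcal G$ is the Cauchy transform of $\mathbf h+\mathbf h'$ at this point. Its diagonal entries are $-i\eta\operatorname{tr}(|z-h-ih'|^2+\eta^2)^{-1}$. Its lower left entry is $\partial_z\operatorname{tr}\log(|z-h-ih'|^2+\eta^2)$.

Letting $l\downarrow0$, locally uniformly in $z$, proves (ii). The limits of $\mathcal G$ and $\omega$ determine $p,p',|g|,m$. This proves uniqueness. ∎

### A.2 Proof of Lemma 6

Here $x=y=0$ and $\gamma=1$. Vary $(x,m)$ in the first equation of (3) and, independently, $(y,m')$ in the second. Denote derivatives by dots, and extend them complex linearly. By (23),

$$\dot\gamma=\Big(\frac1m-\frac1{m'}\Big)\dot m-2(q_1\dot x+q_2\dot m).$$

By (4), $\Sigma\ell=(1,0,1)^T$ and $\Sigma\dot\ell=-(0,\dot x,\dot\gamma)^T$. For any number $\varrho$, the vector $\phi=\varrho\ell-\dot\ell$ therefore satisfies

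$$\phi=\big(\varrho m-\dot m-2p\dot x,\ \ 2(\dot p-\varrho p+m'\dot x),\ \ \dot m+m'(\varrho+\dot\gamma)\big)^T,\qquad\Sigma\phi=(\varrho,\ \dot x,\ \varrho+\dot\gamma)^T.$$

Define $\phi'=\varrho\ell'-\dot\ell'$ in the same way. Choose

$$\dot x=\mathsf b-\bar G\mathsf d,\quad\dot y=-i\dot x,\quad\dot m=\dot m'=|g|^2\mathsf d-G\mathsf b,\quad\varrho=\mathsf d\,\dot m+\bar{\mathsf b}\,\dot x .$$

Then $\dot\gamma+\dot\gamma'=-2\varrho$, so $\Sigma'\phi'=J^*\Sigma\phi$. It follows that

$$(1+T\Sigma)\phi=\phi+J\phi'-\Delta\Sigma\phi=\big(-2(\dot m+G\dot x),\ \ 2(\mathsf a\dot x+\mathsf b\dot m-\varrho\bar G),\ \ 0\big)^T.$$

The first entry is $-2\kappa\mathsf d$. By (25), half of the second entry is

$$(G\mathsf b-|g|^2\mathsf d)\,\dot x+(\mathsf b-\bar G\mathsf d)\,\dot m=0 .$$

By (25) and (26), $\varrho=|\mathsf b|^2-\mathsf a\mathsf d=-2\pi\rho\,\mathsf d$. Dividing $\phi$ by $-2\kappa\mathsf d$ proves the lemma. ∎

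## Appendix B. Simple Eigenvalues: Proof of Lemma 2

Let $a$ and $b$ be eigenvalues of $D$ and $D'$, with multiplicities $n_a$ and $n_b'$. Call $e_{ab}=n_a+n_b'-N$ their excess. Intersecting eigenspaces shows that $\det(z-X)$ is divisible by $\prod(z-a-ib)^{\max(e_{ab},0)}$.

On $K$, (4) at finite $N$ gives $\mu_N(\{x\})\le m$ and $\mu_N'(\{y\})\le m'$. So this factor has no zeros in $K$. The discriminant of the quotient, and its value at a given point, are real analytic in $U,U'$. It suffices to make both non–zero for one choice of $U,U'$.

If $e_{ab}>0$, split off one common eigenvector. This lowers $e_{ab}$ by one and leaves the other excesses involving $a$ or $b$ unchanged. The remaining excesses were at most $-1$, so they stay non–positive. Repeating this removes exactly the factor above. We may thus assume that the largest multiplicities $n,n'$ satisfy $n+n'\le N$, and by symmetry that $n'\le n$.

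Deal the ordered eigenvalues of $D'$ cyclically into $n'$ blocks. Each block receives at least two values, all distinct. For $j\le n'$, the $j$–th and $(N-n'+j)$–th ordered eigenvalues of $D$ are different. Put this pair into block $j$, and fill the remaining places arbitrarily.

Within a block, every diagonal arrangement has simple spectrum. Any given complex number is avoided by some diagonal arrangement, since $D$ is not scalar on the block. By analyticity, a generic rotation of the block has simple spectrum and avoids any given finite set. Choosing the blocks one after another gives the required matrix. ∎

## Appendix C. Estimates for the Tilted Gaussian Vectors

### C.1 Proof of Lemma 3

For later use, allow $\ell$ to be any quadratic with $0<\ell\le L$ on the spectrum. For hermitian $T_0,T_1,T_2$, put $T(\lambda)=\sum_jT_j\lambda^j$. The characteristic function of $\hat S$ has modulus

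$$\prod_i\Big|\det\Big(1-\frac{iT(d_i)}{\sqrt N\,\ell(d_i)}\Big)\Big|^{-1}\le\prod_i\Big(1+\frac{\|T(d_i)\|^2}{NL^2}\Big)^{-1/2}.\tag{27}$$

For a fixed simple spectrum this is $O(|T|^{2-N})$, locally uniformly in the spectrum. Inserting a polynomial in $\xi$ changes the bound only by a constant. Fourier inversion then gives the continuous versions for polynomial $f$. They extend to continuous $f$ by approximation, because $\|\xi\|^2=\operatorname{Tr}S_0$.

Choose three short disjoint intervals around points of the support of $\mu'$. Each contains at least $cN$ of the $d_i'$. For every $T$, we have $\|T(\lambda)\|\ge c|T|$ throughout one of them. So the primed version of (27) is at most $(1+c|T|^2/NL^2)^{-cN}$.

For $\mu$ use two intervals. On one of them $\|T(\lambda)\|\ge c|(T_0,T_1)|-C|T_2|$. Fourier inversion gives

$$\mathsf n'\le CL^{3k^2},\qquad\int\mathsf n\,d\hat S_2\le CL^{2k^2}.\tag{28}$$

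This proves (i).

The same bounds allow dominated convergence in the inversion formula. For $\mathsf n$ we invert only in $(T_0,T_1)$ at fixed $T_2$, and then apply Lévy's continuity theorem. This proves (ii).

For (iii), choose disjoint sets $I_1,I_2$ of rows, each with 13 indices from each interval. By (27), the contribution of either set has a density bounded by $N^C$. Here we mean the contribution to $\hat S'$ in the primed case, and to $(\hat S_0,\hat S_1)$ in the unprimed case. So an event independent of one of these sets of rows contributes at most $N^C$ times its probability to the density.

Let $\Xi^\circ$ be $\Xi$ with the rows in $I_1$ set to zero. Consider the events

$$\{\|\xi_{I_1}\|>N^{-1/3}\},\qquad\{|\Xi^\circ-\mathbb E\Xi^\circ|>N^{-1/3}\}.$$

The first is independent of the rows in $I_2$, and the second of the rows in $I_1$. By Gaussian concentration both have probability $O(e^{-cN^{1/3}})$. Outside them, $|\Xi-\mathbb E\Xi|\le CN^{-1/3}$. With (i), this proves (iii) almost everywhere, and hence everywhere by continuity. ∎

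### C.2 Proof of Lemma 4

Define

$$\mathcal M(\alpha,\sigma)=\max_{|\omega|^2=e^\sigma m/m'}\int\log\big(m'|\lambda-\alpha-\omega|^2\big)\,d\mu_N(\lambda).$$

The integral is subharmonic in $\omega$. By the three circles theorem, $\mathcal M$ is convex in $\sigma$.

At fixed $|\omega|$ the integral is concave in $\operatorname{Re}\omega$. For $(\alpha,\tilde m)$ near $(0,m)$, take $\omega=\tilde m/g(\alpha,\tilde m)$, with $g(x,m)$ as in appendix A. By (4) this point is critical in $\operatorname{Re}\omega$, so it is a maximizer on its circle. Again by (4),

$$\partial_\sigma\mathcal M=\tilde m,\qquad\partial_\alpha\mathcal M=2\operatorname{Re}g(\alpha,\tilde m),\qquad\mathcal M(0,0)=N^{-1}\log\Pi .$$

By (24), $|\omega|^2=\gamma(\alpha,\tilde m)\,\tilde m/(1-\tilde m)$ has a positive derivative in $\tilde m$. So $\mathcal M$ is smooth near $(0,0)$, with $\partial_\sigma^2\mathcal M\ge c$, uniformly in $N$.

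Use Taylor's formula for small $\sigma$, and convexity for the remaining $\sigma$. For $|\alpha|\le\alpha_0$ and all real $\sigma$ we obtain

$$\mathcal M(\alpha,\sigma)\ge N^{-1}\log\Pi+2p\alpha+m\sigma+c\min(\sigma^2,|\sigma|)-C\alpha^2.\tag{29}$$

The left side of (7) is valid for any quadratic tilt that is positive on the spectrum. Let $j$ be an integer and $\tau\in[j,j+1]$. Put $\sigma_j=j/\sqrt N$, let $\omega_j$ be a maximizer for $\mathcal M(\alpha,\sigma_j)$, and use the tilt

$$\tilde\ell(\lambda)=e^{-\sigma_j}m'\,|\lambda-\alpha-\omega_j|^2 .$$

It is positive on the spectrum, since the maximum is finite. There it is at most $L=Ce^{|\sigma_j|}$. Moreover

$$\tilde\ell(S)-1=m'(\log r-\sigma_j)+O(1/N),\qquad\det\tilde\ell(D)=e^{N(\mathcal M(\alpha,\sigma_j)-\sigma_j)}.$$

So (29) gives $\varphi\le Ce^{CN\alpha^2-c\psi(j)}\,\tilde{\mathsf n}$, where $\tilde{\mathsf n}$ is the density for the new tilt.

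By (28), $\int_j^{j+1}\tilde{\mathsf n}\,d\tau\le Ce^{3|j|/\sqrt N}$. In the primed case this bound holds pointwise. Since $\psi(j)\ge|j|$, we can sum over $j$, or take the supremum. This proves the lemma with a smaller $c$. ∎

## Appendix D. Moments of Minors: Proof of Lemma 5

### D.1 The Colour–Flavour Identity

Write $\wedge(T)$ for the action of a matrix $T$ on the exterior algebra. For $\Phi\in\bigwedge(\mathbb C^n\otimes\mathbb C^{2k})$ put $F_\Phi(Z)=\langle\Phi,\wedge(1_n\otimes Z)\Phi\rangle$.

Let $V$ be Haar in $U(n)$. Let $h=\binom{h_1}{h_2}$ be a uniform $4k\times2k$ isometry, and put $Z=h_1h_2^{-1}$. We need the following form of the transformation of [20]:

$$\mathbb E_V\big|\langle\Phi',\wedge(V\otimes1)\Phi\rangle\big|^2=\frac{\mathbb E_h\big[|\det h_2|^{2n}F_\Phi(Z)\overline{F_{\Phi'}(Z)}\big]}{\mathbb E_h|\det h_2|^{2n}}.\tag{30}$$

Here is a proof. By skew Howe duality [24], the exterior algebra is $\bigoplus_\nu\mathcal V^{(n)}_{\nu^T}\otimes\mathcal V^{(2k)}_\nu$. The sum runs over partitions with at most $2k$ rows and $n$ columns. Let $\varrho_\nu,\varrho_\nu'$ be the partial traces of $\Phi_\nu\Phi_\nu^*$ and $\Phi_\nu'\Phi_\nu'^*$ over the first factor.

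By Schur orthogonality, both sides of (30) are linear combinations of the numbers $\operatorname{Tr}\varrho_\nu\varrho_\nu'$. On the left the coefficient is $1/\dim\mathcal V^{(n)}_{\nu^T}$. On the right it is $e_\nu/\dim\mathcal V^{(2k)}_\nu$, where the scalar $e_\nu$ is the weighted mean of $Z^*Z$ in the representation $\nu$.

Under the weighted law, $Z=Z_1Z_2^{-1}$ with independent Ginibre matrices, the second weighted by $|\det Z_2|^{2n}$. The QR decomposition, evaluated on highest weight vectors, gives

$$e_\nu=\prod_{i=1}^{2k}\frac{(2k+\nu_i-i)!}{(2k-i)!}\cdot\frac{(n+i-1-\nu_i)!}{(n+i-1)!}.$$

By the hook–content formula this equals $\dim\mathcal V^{(2k)}_\nu/\dim\mathcal V^{(n)}_{\nu^T}$. This proves (30).

The projection $\mathsf P=hh^*$ is uniform on a Grassmannian of real dimension $8k^2$. On a ball of radius $n^{-1/2}$ we have $|\det h_2|^{2n}\ge c$. So the denominator of (30) is at least $c\,n^{-4k^2}$.

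### D.2 The Upper Bound

Let $E_0$ be the span of $u$, $v$ and the columns of $E,E'$. Put $n=N-\dim E_0$. The conditional law in Lemma 5 is invariant under $H\mapsto VHV^*$ for unitaries $V$ of $E_0^\perp$. So it suffices to bound the average over $V$, for every fixed pair $H,H'$.

**Reduction to (30).** Define

$$\mathsf x(\lambda)=\binom1\lambda\ell(\lambda)^{-1/2},\qquad\mathsf x'(\lambda)=\binom{-i\lambda}1\ell'(\lambda)^{-1/2},\qquad\Lambda=\begin{pmatrix}m&-G\\-\bar G&m'\end{pmatrix}.$$

For a vector $\mathsf x$, let $\tilde{\mathsf x}=(-\bar{\mathsf x}_2,\bar{\mathsf x}_1)^T$. By (4) and direct substitution,

$$\int\mathsf x\mathsf x^*d\mu_N=\int\tilde{\mathsf x}\tilde{\mathsf x}^*d\mu_N=1_2,\qquad\mathsf x^*\Lambda\mathsf x=\tilde{\mathsf x}^*(1-\Lambda)\tilde{\mathsf x}=1.\tag{31}$$

The same holds for $\mathsf x'$ and $\mu_N'$, with the same $\Lambda$. Also $\Lambda-\Lambda^2=\kappa\,1_2$.

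Put $\mathcal A=\mathsf x(H)\otimes1_k$ and $\mathcal A'=\mathsf x'(H')\otimes1_k$. Let $\Phi,\Phi'$ be the wedge products of their columns. We have

$$\mathsf x'(H')^*\begin{pmatrix}1&0\\\vartheta uv^*&1\end{pmatrix}\mathsf x(H)=\ell'(H')^{-1/2}\,(X+\vartheta uv^*)\,\ell(H)^{-1/2},$$

and $v^*\operatorname{adj}(X)u=\det(X+uv^*)-\det X$. So $(\Pi\Pi')^{-k/2}(v^*\operatorname{adj}(X)u)^k$ is a signed sum of $2^k$ terms $\langle\Phi',\wedge(T)\Phi\rangle$. Each $T$ is bounded and acts non–trivially only on $E_0\otimes\mathbb C^{2k}$. Conjugating $H$ by $V$ replaces $\Phi$ by $\wedge(V\otimes1)\Phi$, up to a phase.

Expand $\Phi=\sum_Ie_I\wedge\Phi_I$ in the monomial basis of $\bigwedge(E_0\otimes\mathbb C^{2k})$, and similarly $\Phi'$. The number of terms is bounded. It suffices to show that (30), for each pair $\Phi_I,\Phi'_{I'}$, is $O(N^{k^2/2})$.

**The integrand.** Let $\varepsilon$ be a diagonal matrix of signs on $E_0\otimes\mathbb C^{2k}$. Then

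$$\det\big(\mathcal A^*(\varepsilon\oplus(1_n\otimes Z))\mathcal A\big)=\sum_I\Big(\prod_{i\in I}\varepsilon_i\Big)F_{\Phi_I}(Z).$$

Averaging over signs recovers each $F_{\Phi_I}$, so it is enough to bound this determinant.

Put $\tilde{\mathcal A}=\tilde{\mathsf x}(H)\otimes1_k$. Then $\tilde{\mathcal A}^*\mathcal A=0$ and $\tilde{\mathcal A}^*\tilde{\mathcal A}=\mathcal A^*\mathcal A$. Multiplying on the right by $(\mathcal A,\tilde{\mathcal A})$ shows that $\big|\det\binom{\mathcal A^*T}{\tilde{\mathcal A}^*}\big|=|\det\mathcal A^*T\mathcal A|$ for any $T$. So our determinant times $(\det h_2)^n$ has the same modulus as

$$\det\begin{pmatrix}\mathcal A^*(\varepsilon\oplus(1_n\otimes h_1))\\\tilde{\mathcal A}^*(1\oplus(1_n\otimes h_2))\end{pmatrix}.\tag{32}$$

Up to a perturbation of bounded rank and norm, this matrix is unitarily equivalent to $\bigoplus_iB_i$, where

$$B_i=\begin{pmatrix}(\mathsf x(d_i)^*\otimes1_k)\,h_1\\(\tilde{\mathsf x}(d_i)^*\otimes1_k)\,h_2\end{pmatrix}.$$

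Expand (32) in minors of the perturbation. Its modulus is at most a constant times the largest product of singular values of the $B_i$ in which boundedly many factors are omitted.

These singular values $\varsigma$ are bounded, so

$$\varsigma^2\le\exp\big(\varsigma^2-1-c(\varsigma^2-1)^2\big).$$

The right side is bounded below, so the omitted factors can be restored at a constant cost. By (31), $\sum_i\operatorname{Tr}B_i^*B_i=2kN$. Hence the terms $\varsigma^2-1$ sum to zero.

The same argument applies to $H'$. The numerator of (30) is therefore at most $C\,\mathbb E_he^{-cN\mathcal E}$, where

$$\mathcal E=\frac1N\sum_i\big(\|B_iB_i^*-1\|^2+\|B_i'B_i'^*-1\|^2\big).$$

**The integral.** Let $Y$ be a $2\times2$ matrix.

* If $\mathsf x'^*Y\mathsf x'$ vanishes at three points, then $Y$ is a multiple of $\begin{pmatrix}0&1\\1&0\end{pmatrix}$. If also $\mathsf x^*Y\mathsf x$ vanishes at some $\lambda\ne0$, then $Y=0$.
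* The same is true with tildes, since $\tilde{\mathsf x}^*Y\tilde{\mathsf x}=\mathsf x^*\operatorname{adj}(Y)\,\mathsf x$.
* The form $\mathsf x'^*Y\tilde{\mathsf x}'$ vanishes at three points exactly when $Y$ is scalar.

The mean squares of these forms converge as $N\to\infty$. So they are uniformly positive definite, modulo scalars in the last case. Apply this to the blocks $\mathsf P_{ab}=h_ah_b^*$ and use (31). Up to errors $O(\sqrt{\mathcal E})$,

$$\mathsf P_{11}=\Lambda\otimes1_k,\qquad\mathsf P_{22}=(1-\Lambda)\otimes1_k,\qquad\mathsf P_{12}=1_2\otimes Y_0,$$

for some $k\times k$ matrix $Y_0$.

Since $\mathsf P_{12}\mathsf P_{12}^*=\mathsf P_{11}-\mathsf P_{11}^2$, we get $Y_0Y_0^*=\kappa+O(\sqrt{\mathcal E})$. As $\kappa>0$, the projection $\mathsf P$ lies within $C\sqrt{\mathcal E}$ of a copy of $U(k)$.

So the set $\{\mathcal E\le\delta^2\}$ is covered by $C\delta^{-k^2}$ balls of radius $C\delta$. It has probability at most $C\delta^{7k^2}$. Hence $\mathbb E_he^{-cN\mathcal E}\le CN^{-7k^2/2}$, and (30) is at most

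$$CN^{4k^2-7k^2/2}=CN^{k^2/2}.$$

This proves $Q_k\le C$.

### D.3 The Lipschitz Bound

Rotate one of the six arguments by $e^{i\vartheta\mathsf p}$, where $\mathsf p$ is a rank one projection. If the argument is a frame, $X$ becomes $X_0+e^{i\vartheta}X_1+e^{-i\vartheta}X_2$, with $X_1,X_2$ of rank at most one. If it is $u$ or $v$, the minor is affine in $e^{\pm i\vartheta}$.

In every case $Q_k$ is a trigonometric polynomial in $\vartheta$ of degree at most $2k$. It is bounded by $C$, so its derivative is bounded by a constant.

Any two frames $F,\tilde F$ lie in a common subspace of dimension $2d$. Hence $\tilde F=e^{iL}F$ for a hermitian $L$ of rank at most $2d$, with $\|L\|\le C\|F-\tilde F\|$. Splitting $e^{iL}$ into rank one rotations proves the Lipschitz bound. ∎
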